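# A Short Proof of Convergence for Least Squares Projections onto the Intersection of Shifted, Convex Cones

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dykstra (1984) proved that his cyclic algorithm converges to the least squares projection onto a nonempty intersection of finitely many shifted, closed, convex cones. His proof and its successors control an error term by selecting a subsequence along which it vanishes. We show that no such selection is needed. The usual bounds on the error telescope when added over the cycles, and the theorem follows from the resulting inequality. The proof uses neither cone geometry nor duality, and applies to any finite family of closed, convex sets with a common point.

Key words and phrases: Dykstra's algorithm, least squares projections, shifted cones, convex sets, averaging.

AMS Classification numbers: Primary: 90C25. Secondary: 41A65, 65K05.

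## 1. Introduction.

Restricted least squares problems, such as isotonic or concave regression, ask for the point of a convex region nearest to a data vector. The region is often an intersection of several sets, each of which admits an easy projection. One would like to obtain the solution from these easy projections alone.

For two subspaces, von Neumann (1950) showed that it suffices to alternate. Dykstra (1983) introduced correction terms which make a cyclic scheme work for closed, convex cones. Dykstra (1984, Theorem 4.1) allowed the cones to be shifted, provided they still have a common point. Boyle and Dykstra (1986) went on to closed, convex sets in Hilbert space, and Bauschke and Combettes (2017, Chapter 30) give a textbook version of their proof.

Han (1988) and Gaffke and Mathar (1989) recognized the algorithm as coordinate ascent in a dual problem. The dual proof of Gaffke and Mathar needs no constraint qualification, and was extended by Pang (2017). Pinto (2023) gave a quantitative proof which avoids compactness.

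The difficulty in the theorem is that the corrections may be unbounded. Their inner products with the steps of the algorithm are then hard to control, even though the steps tend to zero. The proofs of the full theorem known to us all meet this difficulty by first finding a subsequence along which these products vanish. See Dykstra (1984, Lemma 4.1), Bauschke and Combettes (2017, Lemma 30.6), Pang (2017, (2.18)) and Pinto (2023, Lemma 2.9). The classical proofs then refine the subsequence to a convergent one, identify its limit, and return to the whole sequence by a further estimate or by duality.

The aim of this paper is to replace that chain of arguments by one summation. A decreasing quantity $V_n$ dominates the squared distance to the solution. Its latest value is at most the average of its values at the ends of the cycles so far, and in that average the troublesome terms telescope. What remains is the squared length of the path divided by the number of cycles, and this tends to zero by the Cauchy–Schwarz inequality.

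The theorem is not new, and neither are the estimates for a single step or cycle. Lemma 4.1, inequality (4.2) and the last estimate in (4.3) below are ingredients of the Boyle–Dykstra proof; compare Pinto (2023, Lemmas 3.1–3.3 and Proposition 3.5), whose indexing we use. The quantity $V_n$ is twice the duality gap in the approach of Gaffke and Mathar. Bounding a decreasing sequence by its average is a standard device for gradient methods (see Beck and Teboulle (2009)), and the argument for (4.5) is familiar from Halpern's iteration (see Wittmann (1992)). Our contribution is the averaged inequality (4.4) and the short proof it yields. Everything used is proved below, apart from the projection theorem and elementary analysis.

## 2. Notation and Setting.

Fix positive weights $w_1,\dots,w_p$, and give $R^p$ the inner product and norm

$$(x,y)=\sum_{i=1}^p x_iy_iw_i,\qquad \|x\|=(x,x)^{1/2}.$$

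The projection theorem (Bauschke and Combettes (2017, Theorem 3.16)) states that a nonempty, closed, convex set $A$ contains a unique point $P(f|A)$ nearest to a given $f$, and that

$$\bigl(f-P(f|A),\;x-P(f|A)\bigr)\le 0\quad\text{for all }x\in A. \tag{2.1}$$

## 3. The Algorithm.

Let $C_1,\dots,C_r$ be closed, convex subsets of $R^p$ whose intersection $C$ is nonempty. Given $g\in R^p$, we seek

$$g^*=P(g|C). \tag{3.1}$$

The problem of Dykstra (1984) is the case $C_i=K_i-b_i$, where each $K_i$ is a closed, convex cone and $b_i\in R^p$.

Continue the list of sets periodically, so that $C_{n+r}=C_n$ for every integer $n$. Put $g_n=g$ and $q_n=0$ for $n\le0$. For $n\ge1$ the algorithm computes

$$g_n=P(g_{n-1}+q_{n-r}\,|\,C_n),\qquad q_n=g_{n-1}+q_{n-r}-g_n. \tag{3.2}$$

This is procedure (3.5) of Dykstra (1984), with the sets numbered in the order in which they are visited. The increment $I$ which that procedure stores on computing $g_n$ is $-q_n$.

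For every $n$ we have

$$(q_n,x)\le(q_n,g_n)\quad\text{for all }x\in C_n. \tag{3.3}$$

This is (2.1) when $n\ge1$, and is trivial when $n\le0$.

## 4. Proof of Convergence.

Write $d_n=\|g_n-g_{n-1}\|$ for the length of the $n$th step, and $s_n=d_1+\dots+d_n$ for the length of the path, with $s_0=0$. Let $J_n=\{n-r+1,\dots,n\}$ be the set of the $r$ most recent indices.

**Lemma 4.1.** *For all $n\ge0$,*

$$g_n+\sum_{k\in J_n}q_k=g\qquad\text{and}\qquad\sum_{k\in J_n}\|q_k\|\le s_n.$$

**Proof.** Both statements hold for $n=0$. Passing from $J_{n-1}$ to $J_n$ replaces $q_{n-r}$ by $q_n=q_{n-r}+(g_{n-1}-g_n)$, so both follow by induction. ∎

**Theorem 4.1.** *Let $C_1,\dots,C_r$ be closed, convex subsets of $R^p$ (for example, shifted, closed, convex cones) with nonempty intersection. For every $g\in R^p$, the vectors $g_n$ of (3.2) converge to the projection $g^*$ of (3.1).*

**Proof.** Translating $g$ and all the sets by one vector translates the $g_n$ and leaves the $q_n$ unchanged. We may therefore assume that $g^*=0$. Since $0$ lies in every $C_k$, (3.3) gives $(q_k,g_k)\ge0$, and so

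$$V_n:=\|g_n\|^2+2\sum_{k\in J_n}(q_k,g_k)\;\ge\;\|g_n\|^2. \tag{4.1}$$

It suffices to show that $V_n\to0$.

*The sequence $V_n$ decreases.* For $n\ge1$ we have $g_n\in C_n=C_{n-r}$, so $(q_{n-r},g_{n-r})\ge(q_{n-r},g_n)$ by (3.3). Since $q_{n-r}-q_n=g_n-g_{n-1}$,

$$\begin{aligned}
V_{n-1}-V_n&=\|g_{n-1}\|^2-\|g_n\|^2+2(q_{n-r},g_{n-r})-2(q_n,g_n)\\
&\ge\|g_{n-1}\|^2-\|g_n\|^2+2(g_n-g_{n-1},g_n)=d_n^2.
\end{aligned}\tag{4.2}$$

By (4.1) and (4.2), the $g_n$ are bounded and $\sum d_n^2<\infty$.

*Averaging over the cycles.* Let $n\ge r$. For $k\in J_n$ we have $\|g_k-g_n\|\le s_n-s_{n-r}$. The two parts of Lemma 4.1 therefore give

$$\begin{aligned}
\tfrac12V_n&\le\|g_n\|^2+\sum_{k\in J_n}(q_k,g_k)\\
&=(g,g_n)+\sum_{k\in J_n}(q_k,g_k-g_n)\\
&\le(g,g_n)+s_n(s_n-s_{n-r}).
\end{aligned}\tag{4.3}$$

Average this over $n=r,2r,\dots,mr$, using $V_n\ge V_{mr}$ on the left and bounding the factor $s_n$ by $s_{mr}$ on the right. The nonnegative differences $s_n-s_{n-r}$ add up to $s_{mr}$, so

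$$\tfrac12V_{mr}\;\le\;\frac1m\sum_{j=1}^m(g,g_{jr})\;+\;\frac{s_{mr}^2}{m}. \tag{4.4}$$

*Passing to the limit.* Any $r$ consecutive iterates include a point of each $C_i$, and $d_n\to0$. Hence every cluster point $h$ of the bounded sequence $g_n$ lies in $C$. As $P(g|C)=0$, (2.1) gives $(g,h)\le0$. Thus

$$\limsup_{n\to\infty}\,(g,g_n)\le0, \tag{4.5}$$

and so the average in (4.4) also has upper limit at most $0$.

For the last term of (4.4), the Cauchy–Schwarz inequality gives

$$\frac{s_n}{\sqrt n}\le\frac{s_M}{\sqrt n}+\Bigl(\sum_{k>M}d_k^2\Bigr)^{1/2}\qquad(n>M).$$

Letting $n\to\infty$ and then $M\to\infty$ shows that $s_n^2/n\to0$.

It now follows from (4.4) that the decreasing, nonnegative sequence $V_n$ has limit $0$. By (4.1), $g_n\to0=g^*$. ∎

**Remark.** Finite dimension was used only to obtain (4.5). In a real Hilbert space the same reasoning applies to weak cluster points, because bounded sequences have weakly convergent subsequences and closed, convex sets are weakly closed. With that one change, the proof gives the theorem of Boyle and Dykstra (1986): for finitely many closed, convex sets with a common point, $g_n\to g^*$ in norm.
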